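# Universal Traffic Shaping: One Online Algorithm for All Anonymous Monotone Requirements, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic shaping diverts part of a search engine's traffic from relevance to other business requirements. Sun et al. (2021) handle requirements that are sums of submodular functions, and ask which others can be handled. We answer this question, up to polylogarithmic factors, for all requirements that are monotone and anonymous in the values received by the items. No concavity is assumed.

The $n$ items have monotone submodular valuations. One query is worth at most 1 to an item, all queries together are worth at most $U$, and the adversary is oblivious. The *price* of a requirement is the factor by which the delivered values must be scaled to satisfy it, after an additive tolerance of $\ln(2n)$ per item.

We give an explicit formula for the optimal online price, accurate to a factor $O(\log^4(nU))$. We also give one randomized algorithm that is never told the requirement, yet is within this factor of optimal for all of them at once. For convex requirements the factor is $O(\log(nU))$, which is best possible when $U=n^4$. Using only a fraction $p$ of the traffic costs a further factor $1/p$.

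## 1 Introduction

A product search engine decides how attention is distributed among sellers, so a platform judges it by more than relevance. Sun et al. (2021) model the additional goals as submodular welfare objectives. Their algorithm sends a random share of the traffic to a separate routine for each objective. They close by asking which business requirements fit such a framework and which do not.

Many natural requirements are not sums of submodular functions. A platform may count the items whose guarantees are *completed*, or track the sales of its hundred best items. It may set targets for the median item, for the Gini welfare, or for several of these together.

These requirements share two properties. They are *monotone*: more value never hurts. They are also *anonymous*: only the sorted list of item values matters. There are infinitely many of them, so they cannot each receive a constant share of the traffic.

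Earlier guarantees for many objectives at once concern objectives that favor equality. The closest is due to Banerjee, Deo-Campo Vuong, and Kleinberg (2026a, 2026b). They prove that water-filling is exactly minimax optimal for all Schur-concave objectives when a unit of resource adds the same load to whichever agent receives it. For agent-dependent values, Barman, Khan, and Maiti (2022) and Huang et al. (2025) treat power means of additive, normalized valuations.

We allow item-dependent submodular valuations, pages with several slots, and every anonymous monotone requirement. Write $x$ for the vector of delivered values. An algorithm meets a requirement $R$ *at price* $\beta$ if, whenever $R$ can be satisfied offline, the vector $\beta(x+\ln(2n))$ satisfies $R$ with probability at least $1/2$. Let $\beta^*(R)$ be the best price of any online algorithm designed for $R$, with unlimited computation and all of the traffic. Our contributions are the following.

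- First, we give one algorithm that nearly matches every such tailored algorithm.

  **Theorem 1.** *Suppose that the $n$ items have monotone submodular valuations, with each query worth at most $1$ and all queries together worth at most a known bound $U$. For each $p\in(0,1]$ there is a randomized online algorithm that, against an oblivious adversary,*

  1. *is $(1-p)$-competitive for relevance;*
  2. *meets every anonymous monotone requirement $R$ at price $O(\log^4(nU)/p)\cdot\beta^*(R)$;*
  3. *meets every convex anonymous monotone requirement $R$ at price $O(\log(nU)/p)\cdot\beta^*(R)$.*

- Second, we determine $\beta^*(R)$ up to polylogarithmic factors. It is polylogarithmic exactly when $R$ survives an explicit averaging operation on sorted vectors, up to polylogarithmic scaling (Theorem 3).

- Third, the factor in part 3 is optimal for $U=n^4$ and $p\ge 1/n$, even for linear valuations (Theorem 4). Thus, once values depend on the item, no single algorithm comes within a constant factor of the best price for all convex requirements.

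Sections 2 and 3 give the tools and the model. Section 4 analyzes the algorithm. Section 5 proves the lower bounds and draws consequences. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

**Submodular function.** All valuations $f$ are monotone and submodular, with $f(\emptyset)=0$. We write $f(j\mid T)=f(T\cup\{j\})-f(T)$. Such a function is subadditive, and it satisfies $f(S)\le f(T)+\sum_{j\in S\setminus T}f(j\mid T)$.

**Independent sampling.** Let $S(r)$ contain each element $j$ independently with probability $r_j$, and put $F(r)=\mathbb E f(S(r))$. We use three known facts.

- (F1) $F$ is nondecreasing, and $F(cr)\ge cF(r)$ for $c\in[0,1]$ (Vondrák 2008).
- (F2) If $T$ is any random set with $\Pr[j\in T]=r_j$ for all $j$, then $F(r)\ge(1-1/e)\,\mathbb E f(T)$ (Calinescu et al. 2007).
- (F3) If $f(\{j\})\le1$ for all $j$, then $\Pr[f(S(r))\le F(r)/2]\le e^{-F(r)/8}$ (Chekuri, Vondrák, and Zenklusen 2010).

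**Sorted vectors.** For $y\in\mathbb R_+^n$, let $y_{[1]}\ge\dots\ge y_{[n]}$ be its sorted entries, and put $y_{[k]}=0$ for $k>n$. We write $y\preceq x$ if $y_{[k]}\le x_{[k]}$ for all $k$. A scalar added to a vector is added to every entry.

**Two averaging operators.** For $1\le h\le n$, define

$$(Ay)_h=\frac1h\sum_{k=h}^{2h-1}y_{[k]}. \tag{1}$$

This equals $\int_1^2 y_{[\lfloor ht\rfloor]}\,dt$, so it is nonincreasing in $h$. It lies between $y_{[2h-1]}$ and $y_{[h]}$.

Let $y^\theta$ be $y$ with all entries below $\theta$ replaced by zero, and set

$$\nu_y(\theta)=\sum_{k=1}^n\min\Big\{1,\frac{(Ay^\theta)_k}{\theta}\Big\}. \tag{2}$$

Define $(By)_h$ as the largest $\theta\in\{1,2,4,\dots\}$ with $\nu_y(\theta)\ge h$, or as $0$ if there is none. It is nonincreasing in $h$ and at most $y_{[1]}$.

Informally, suppose that $y$ is achievable offline. Then $Ay$ describes the expected values that can be secured online. An algorithm can also gamble, turning a small expected value into a small chance of reaching $\theta$. The sum $\nu_y(\theta)$ accounts for such gambles, and $By$ is the resulting sorted vector.

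## 3 Problem Statement and Formulation

**Notations.** There are $n\ge2$ items. Queries $j\in\mathcal J$ arrive one at a time. Query $j$ has a retrieved set $N(j)$ and $b_j$ slots, where $1\le b_j\le|N(j)|$. It must immediately be allocated to at most $b_j$ distinct items of $N(j)$. Spare slots may be filled arbitrarily. The whole instance is fixed before the algorithm draws any randomness.

Item $i$ has a valuation $f_i$, which can be evaluated on sets of queries that have arrived. We assume

$$f_i(\{j\})\le1,\qquad f_i(\mathcal J)\le U,$$

where $U\ge1$ is known. Any upper bound on the number of queries can serve as $U$. Impressions, expected clicks, capped clicks and the probability of a sale all satisfy these assumptions.

If item $i$ receives the set $S_i$, the *profile* of the allocation is $(f_i(S_i))_{i\le n}$. A *feasible profile* is the profile of some allocation. Relevance is the sum of nonnegative scores $r_{ij}$ over the displayed pairs. Throughout,

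$$L=\lceil\log_2(nU)\rceil+14,\qquad \Delta=\ln(2n)>1.$$

**Requirements.** A *requirement* is a set $R\subseteq\mathbb R_+^n$ such that $y\in R$ and $y\preceq x$ imply $x\in R$. This condition expresses both monotonicity and anonymity. Typical examples follow.

- **Completed guarantees.** At least $k$ items reach a target $\tau$. More generally, $\sum_i\psi(x_i)\ge t$ for any nondecreasing $\psi$.
- **Strong best sellers.** The sum of the $k$ largest values, or another monotone symmetric norm, is at least $t$.
- **A healthy long tail.** A monotone symmetric concave function is at least $t$. Examples are the minimum, the Nash welfare and the Gini welfare $\sum_{i,i'}\min\{x_i,x_{i'}\}$. These requirements are convex sets.

Arbitrary unions and intersections of requirements are again requirements.

**Price.** An algorithm *meets $R$ at price* $\beta\ge1$ if, on every instance with a feasible profile in $R$, its profile $x$ satisfies

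$$\Pr[\beta(x+\Delta)\in R]\ge1/2.$$

For fixed $n$ and $U$, let $\beta^*(R)$ be the infimum of these prices over all randomized online algorithms.

## 4 Universal Traffic Splitting Algorithm

The algorithm has two layers. A deterministic layer allocates queries to virtual copies of the items. A random layer then lets each real item follow some of its copies. We do not optimize constants.

### Staged Greedy Algorithm (SGA)

Let $M=2^L$, and call $1,2,4,\dots,2^{L-1}$ the *levels*. A *unit* is a pair $(i,\theta)$ of an item and a level. Each unit has $M$ copies. One copy stays idle. The others form stages $s=1,\dots,L$, where stage $s$ has $2^{s-1}$ copies.

Each copy has its own bundle $T$ of queries, initially empty. It is *full* once $f_i(T)\ge\theta$. A stage is *complete* when all its copies are full. The *active* copies of a unit are the non-full copies in its first incomplete stage.

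The stages limit the investment in an item that may never be retrieved again. This doubling adapts the random activation idea of Awerbuch et al. (1996), also used by Kesselheim et al. (2025).

Define quotas

$$Q_L=\Big\lfloor\frac{M}{64L}\Big\rfloor,\qquad Q_s=\Big\lfloor\frac{M}{64L^2}\Big\rfloor\quad(1\le s<L).$$

Since $M\ge64L^2$, we have $Q_L\ge M/(128L)$, and $Q_s\ge M/(128L^2)$ for all $s$. Also, $L\sum_sQ_s\le M/32$.

> **Algorithm 1: Staged Greedy Algorithm**
>
> When query $j$ arrives, do the following, breaking ties by a fixed rule.
>
> 1. For each level $\theta$ and each $s\le L$, run *market* $(\theta,s)$. Its participants are the active level-$\theta$ copies, in stages at most $s$, of items in $N(j)$. It selects the $b_jQ_s$ participants with the largest marginal values $f_i(j\mid T)$, or all participants if there are fewer.
> 2. After all markets have run, add $j$ to the bundle of every selected copy.
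> 3. Divide the selected copies among the $b_j$ slots, with at most $M/32$ per slot. Each copy *claims* its slot. The *weight* of the claim is the increase that $j$ caused in $\min\{f_i(T)/\theta,1\}$.

Step 3 is possible by the bound on the quotas. The claims of a copy have total weight at most 1, with equality if the copy is full. Every level-$\theta$ bundle has value less than $\theta+1\le2\theta$.

At the end of the input, let $\sigma_{i\theta}$ be the number of complete stages of unit $(i,\theta)$, and let $\phi_{i\theta}$ be its fraction of full copies. Put $a_{i\theta}=2^{\sigma_{i\theta}}/M$. These quantities are deterministic. The complete stages contain $2^{\sigma_{i\theta}}-1$ copies, so

$$a_{i\theta}\le\phi_{i\theta}+1/M\le \phi_{i\theta}+1/n. \tag{3}$$

**Lemma 1.** *For every level $\theta$, every $q=2^s/M$ with $1\le s\le L$, and every feasible profile $y$,*

$$\sum_{i:\,a_{i\theta}<q}(y_i-2L\theta)^+\le\frac{4M\theta}{Q_s}\sum_i\min\{a_{i\theta},q\}. \tag{4}$$

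*Proof.* Let $\pi_j$ be the largest marginal value of a participant that market $(\theta,s)$ does not select for query $j$. If there is no such participant, put $\pi_j=0$. The selected participants gain at least $b_jQ_s\pi_j$ in total.

At most $2^{\min\{\sigma_{i\theta}+1,s\}}\le2M\min\{a_{i\theta},q\}$ copies of item $i$ ever participate in this market. Each gains less than $2\theta$ over the whole input. Hence

$$Q_s\sum_jb_j\pi_j\le4M\theta\sum_i\min\{a_{i\theta},q\}. \tag{5}$$

Let $(O_i)$ be an allocation with profile $y$. Fix $i$ with $a_{i\theta}<q$, so that $\sigma_{i\theta}+1\le s$. Partition the queries into periods $P_1,\dots,P_{\sigma_{i\theta}+1}$, according to the first incomplete stage of $(i,\theta)$ at their arrival.

For a nonempty period $P_t$, choose a copy that is active when the last query of $P_t$ arrives. It is active throughout $P_t$. Let $T$ be its final bundle. For each $j\in(O_i\cap P_t)\setminus T$, the copy participated in the market and was not selected. Submodularity gives $f_i(j\mid T)\le\pi_j$, and therefore

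$$f_i(O_i\cap P_t)\le2\theta+\sum_{j\in O_i\cap P_t}\pi_j.$$

There are at most $L$ periods, so subadditivity gives $(y_i-2L\theta)^+\le\sum_{j\in O_i}\pi_j$. Each query $j$ lies in at most $b_j$ of the sets $O_i$. Summing over $i$ and applying (5) proves (4). □

The stages and the levels each cost a logarithm. For $s=L$, these costs appear in separate terms of (4), so they add rather than multiply.

### Universal Traffic Splitting Algorithm (UTSA)

A *ticket* of a unit is a uniformly random copy of it. Given one ticket per unit, a slot is *won* by the ticket that claims it with the largest weight, with ties broken by a fixed rule. An item that wins several slots is displayed once.

> **Algorithm 2: Universal Traffic Splitting Algorithm**
>
> **Input:** $n$, $U$ and $p\in(0,1]$.
>
> Draw an independent *permanent* ticket for every unit. When query $j$ arrives, update the SGA. Then, independently of everything else:
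>
> - with probability $p/2$, display the items that win under the permanent tickets;
> - with probability $p/2$, draw independent *fresh* tickets for all units and display the items that win under them;
> - with probability $1-p$, display the $b_j$ most relevant items.

The time per query is polynomial in $n$ and $U$, given value oracles. The third branch makes the UTSA $(1-p)$-competitive for relevance. Nothing below uses that branch, so its traffic could also be passed to the routines of Sun et al. (2021).

A unit *succeeds* if its permanent ticket ends up full and wins claims of total weight at least $1/2$ against the other permanent tickets. Here we count all queries, whichever branch they take. Thus success depends only on the permanent tickets.

**Lemma 2.** *Fix a level $\theta$ and a set $I$ of items with $\mu=\sum_{i\in I}\phi_{i\theta}>0$. With probability at least $1-8/\mu$, at least $\mu/4$ of the units $(i,\theta)$ with $i\in I$ succeed.*

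*Proof.* Call a unit *good* if it is one of these units and its permanent ticket ends up full. The number $Y$ of good units has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, $\Pr[Y<\mu/2]\le4/\mu$.

Consider an unordered pair $e$ of distinct units, of any levels. For each slot claimed by both tickets, take the smaller of the two weights, and let $K_e$ be the sum of these numbers. Then $K_e\le1$. A slot is claimed by at most $M/32$ copies, and each copy is drawn with probability $1/M$. Hence, for every unit $u$,

$$\sum_{u'\ne u}\mathbb E\big[K_{\{u,u'\}}\mid\text{ticket of }u\big]\le\frac1{32}. \tag{6}$$

Put $D_e=K_e$ if $e$ contains a good unit, and $D_e=0$ otherwise. Let $D=\sum_eD_e$. By (6), $\mathbb ED\le\mu/32$.

The variables of disjoint pairs are independent. For a fixed $e$, condition on its two tickets and apply (6) to each member. This gives

$$\sum_{e':\,e'\cap e\ne\emptyset}\mathbb E[D_eD_{e'}]\le\Big(1+\frac2{32}\Big)\mathbb ED_e.$$

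Therefore $\operatorname{Var}D\le\frac{17}{16}\mathbb ED\le\mu/30$, and

$$\Pr[D>\mu/8]\le\frac{\mu/30}{(3\mu/32)^2}\le\frac4\mu.$$

A claim is lost only to a claim of at least the same weight. So the good units lose total weight at most $D$. A good unit that does not succeed loses more than $1/2$. Hence at least $Y-2D$ good units succeed, and this is at least $\mu/4$ outside the two bad events. □

The next lemma converts virtual value into real value. Let $x$ be the profile of the UTSA, and put $\theta_0=640\Delta/p$.

**Lemma 3.** *With probability at least $0.99$, the following holds for all units $(i,\theta)$ with $\theta\ge\theta_0$. If $a_{i\theta}=1$, or if the unit succeeds, then $x_i\ge p\theta/16$.*

*Proof.* Suppose that $a_{i\theta}=1$. Let $r_j$ be the fraction of the unit's copies that hold query $j$. The unit wins $j$ in the fresh branch with probability at least $\frac p2\cdot\frac{31}{32}r_j\ge pr_j/4$. These events are independent across queries, because the SGA is deterministic. By (F1) and (F2), the queries won have expected value at least

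$$\frac p4\Big(1-\frac1e\Big)\Big(1-\frac1M\Big)\theta\ge\frac{p\theta}8.$$

By (F3), $\Pr[x_i<p\theta/16]\le e^{-p\theta/64}$.

Now fix permanent tickets under which $(i,\theta)$ succeeds. Let $T$ be the bundle of its ticket, and let $T'\subseteq T$ be the queries it wins. Write $T_{<j}$ for the part of $T$ that arrived before $j$. Then

$$f_i(T')\ge\sum_{j\in T'}f_i(j\mid T_{<j})\ge\theta/2.$$

Each query of $T'$ independently takes the permanent branch with probability $p/2$. So (F1) and (F3) again bound the failure probability by $e^{-p\theta/64}$.

The levels double, so the total failure probability is at most $4n\,e^{-p\theta_0/64}=4n(2n)^{-10}<0.01$. □

We can now compare the UTSA with all offline allocations, at all ranks.

**Theorem 2.** *There is an absolute constant $C$ such that, on every instance, with probability at least $3/4$, every feasible profile $y$ satisfies*

$$Ay\preceq\frac{CL}{p}(x+\Delta)\qquad\text{and}\qquad By\preceq\frac{CL^3}{p}(x+\Delta). \tag{7}$$

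*Proof.* We use the event of Lemma 3 and two further events.

- (E1) For each $H\in\{1,2,4,\dots\}$, let $\theta_H$ be the largest level with $\sum_i\phi_{i\theta}\ge200H$, if one exists. At least $50H$ units of level $\theta_H$ succeed.
- (E2) For each level $\theta$, let $\mu_\theta=\sum_{i:\,a_{i\theta}<1}\phi_{i\theta}$. If $\mu_\theta\ge100L$, then at least $\mu_\theta/4$ units $(i,\theta)$ with $a_{i\theta}<1$ succeed.

The levels and item sets in these events are deterministic. By Lemma 2, (E1) fails with probability at most $\sum_H8/(200H)=0.08$, and (E2) with probability at most $L\cdot8/(100L)=0.08$. So all three events hold with probability more than $3/4$. Assume that they do.

Fix $y$ and a rank $h$. Let $\theta$ be the smallest power of two exceeding $640(x_{[h]}+\Delta)/p$. Since $\theta\le1280(x_{[h]}+\Delta)/p$, it suffices to prove

$$(Ay)_h\le2^{17}L\theta,\qquad (By)_h\le2^{19}L^3\theta. \tag{8}$$

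If $\theta$ is not a level, then $\theta>U$ and (8) is immediate. So assume that $\theta$ is a level. We have $\theta\ge\theta_0$, and fewer than $h$ items have $x_i\ge p\theta/16$.

Write $a_i=a_{i\theta}$. Let $r$ be the number of items with $a_i=1$, and let $Z=\sum_{i:\,a_i<1}a_i$. We claim that

$$r<h,\qquad\sum_ia_i\le201h,\qquad Z\le101L(h-r). \tag{9}$$

The first bound follows from Lemma 3. If the second fails, then (3) gives $\sum_i\phi_{i\theta}\ge200h$. Let $H$ be the largest power of two that is at most $h$. Then $\theta_H\ge\theta$, and (E1) with Lemma 3 gives $50H\ge h$ items of value at least $p\theta/16$, a contradiction. If the third fails, then (3) gives $\mu_\theta\ge100L(h-r)$. Now (E2) adds at least $h-r$ such items to the $r$ items with $a_i=1$, again a contradiction.

*The bound on $A$.* Apply Lemma 1 with $q=1$. Its left side omits fewer than $h$ items, so

$$h\big((Ay)_h-2L\theta\big)\le\sum_{k\ge h}(y_{[k]}-2L\theta)^+\le512L\theta\cdot201h.$$

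This gives the first part of (8).

*The bound on $B$.* Take any $\tau\ge2^{19}L^3\theta$. We show that $\nu_y(\tau)<h$. Since $y_{[2h-1]}\le(Ay)_h<\tau$, we have $(Ay^\tau)_k=0$ for $k\ge2h-1$.

For $r<k\le n$, apply Lemma 1 with $q=2a_{[k]}\le1$. Its left side omits fewer than $k$ items, and $(y_i-2L\theta)^+\ge y_i^\tau/2$ for every $i$. On its right side, $\sum_i\min\{a_i,q\}\le rq+Z\le2ka_{[k]}+Z$. Hence

$$(Ay^\tau)_k\le1024L^2\theta\,\big(2a_{[k]}+Z/k\big).$$

Summing over $r<k\le\min\{n,2h-1\}$ gives

$$\sum_{k>r}(Ay^\tau)_k\le1024L^2\theta\,Z(2+\eta),\qquad\text{where }\ \eta=\sum_{k=r+1}^{\min\{n,2h-1\}}\frac1k.$$

If $r\ge h/2$, then $\eta\le\ln4$, and (9) gives $Z\le101L(h-r)$. If $r<h/2$, then $2+\eta\le3+\ln n\le L$, and (9) gives $Z\le201h\le402(h-r)$. In both cases $Z(2+\eta)\le404L(h-r)$. Therefore

$$\nu_y(\tau)\le r+\frac{1024\cdot404\,L^3\theta}{\tau}(h-r)<h.$$

This proves the second part of (8). □

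## 5 Hardness and Characterization

### Limits of Tailored Algorithms

The same two operators limit every online algorithm. The instance below is a capped version of the nested construction of Karp, Vazirani, and Vazirani (1990).

**Lemma 4.** *For every $y\in[0,U]^n$ there is a random single-slot instance that always has a feasible profile $y'\succeq y$, with the following property. The profile $X$ of any online algorithm, indexed by a hidden random labeling of the items, satisfies*

$$\mathbb EX\le6Ay+2,\qquad \Pr\big[X\preceq52L(By+1)\big]\ge3/4.$$

*Proof.* Assume that $y$ is sorted in decreasing order. Let $z_k$ be the smallest power of two that is at least $\max\{y_k,1\}$, and put $z_k=0$ for $k>n$. Label the items $1,\dots,n$ uniformly at random.

Rounds occur in the order $k=n,n-1,\dots,1$. Round $k$ has $z_k$ queries, each of *type* $z_k$. They retrieve exactly the items with labels at most $k$. Let $J_t$ be the set of queries of type $t$. Every item has the valuation

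$$f(S)=\min\Big\{U,\ \sum_t\min\{t,|S\cap J_t|\}\Big\}.$$

This function is monotone and submodular, and it meets the bounds of Section 3. Giving round $k$ to label $k$ yields value $\min\{U,z_k\}\ge y_k$.

Given all that the algorithm has seen by round $k$, the labels $1,\dots,k$ are uniformly distributed among the retrieved items. So each query of that round goes to a given label $h\le k$ with probability at most $1/k$.

Fix a level $\theta$. Let $z'$ be $z$ with all entries at most $\theta$ replaced by zero. If $z_k>\theta$, then $y_k>z_k/2\ge\theta$. Thus $z'\le2y^\theta$. Split the queries received by label $h$ into three sets.

- Queries of types at most $\theta$ have value less than $2\theta$ in total.
- The remaining queries from rounds $k\ge2h$ have value at most $2z'_{2h}\le2(Az')_h$.
- The remaining queries from rounds $h\le k<2h$ have expected number at most $\sum_{k=h}^{2h-1}z'_k/k\le(Az')_h$.

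Subadditivity gives

$$\mathbb E(X_h-2\theta)^+\le3(Az')_h\le6(Ay^\theta)_h. \tag{10}$$

Taking $\theta=1$ proves the first assertion.

By (10) and Markov's inequality, $\Pr[X_h>26L\theta]\le(Ay^\theta)_h/(4L\theta)$. Let $h_0$ be the number of labels with $(Ay^\theta)_h\ge\theta$, and put $\mu=\nu_y(\theta)-h_0$. Among the other labels, the expected number with $X_h>26L\theta$ is at most $\mu/(4L)$. This number therefore exceeds $\mu$ with probability at most $1/(4L)$. If $\mu=0$, it is zero almost surely.

Hence, with probability at least $3/4$, at most $\nu_y(\theta)$ entries of $X$ exceed $26L\theta$, simultaneously for all $L$ levels. Given $h$, take $\theta=\max\{1,2(By)_h\}$. This is a level, because it is a power of two and at most $2U$. It satisfies $\nu_y(\theta)<h$. So $X_{[h]}\le26L\theta\le52L((By)_h+1)$. □

For a requirement $R$, define

$$\kappa_A(R)=\inf\{\kappa\ge1:\ \kappa(Ay+\Delta)\in R\ \text{ for all }y\in R\cap[0,U]^n\}.$$

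Define $\kappa_B(R)$ in the same way, with $B$ in place of $A$. These definitions involve no algorithm and no arrival sequence.

**Theorem 3.** *Every requirement $R$ satisfies*

$$\frac{\kappa_B(R)}{53L}\le\beta^*(R)\le O(L^3)\,\kappa_B(R),$$

*and the UTSA meets it at price $O(L^3/p)\,\kappa_B(R)$. Every convex requirement satisfies*

$$\frac{\kappa_A(R)}{12}\le\beta^*(R)\le O(L)\,\kappa_A(R),$$

*and the UTSA meets it at price $O(L/p)\,\kappa_A(R)$.*

*Proof.* Let $y\in R$ be feasible. Then $2\kappa_B(R)(By+\Delta)\in R$. On the event of Theorem 2, we have $By+\Delta\preceq(CL^3/p+1)(x+\Delta)$. This gives the price of the UTSA, and the argument for $A$ is identical. Taking $p=1$ gives the upper bounds on $\beta^*(R)$.

Conversely, suppose that an online algorithm meets $R$ at price $\beta$. Take $y\in R\cap[0,U]^n$ and run the algorithm on the instance of Lemma 4. The event $E=\{\beta(X+\Delta)\in R\}$ has probability at least $1/2$. It therefore intersects the event $X\preceq52L(By+1)$. Hence $53L\beta(By+\Delta)\in R$, which proves $\kappa_B(R)\le53L\beta$.

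If $R$ is convex, then $\beta(\mathbb E[X\mid E]+\Delta)\in R$, because $X$ takes finitely many values. Also, $\mathbb E[X\mid E]\le2\,\mathbb EX\le12Ay+4$. Hence $12\beta(Ay+\Delta)\in R$, which proves $\kappa_A(R)\le12\beta$. □

Theorem 1 follows by substituting the lower bounds on $\beta^*(R)$ into the prices of the UTSA. Moreover, all requirements that can be satisfied offline are met on the single event of Theorem 2.

### The Cost of Universality

The next theorem shows that one logarithm is unavoidable.

**Theorem 4.** *Let $n\ge8$, $U=n^4$, $p\in[1/n,1]$ and $G=\lfloor\log_8n\rfloor$. There are convex requirements $R_1,\dots,R_G$, each with $\beta^*(R_g)\le4$, for which the following holds. If an algorithm is $(1-p)$-competitive for relevance and meets every $R_g$ at price $\beta$, then $\beta\ge G/(200p)$. This holds even for offline algorithms and linear valuations.*

*Proof.* Put $m=8^Gn^3\le U$, $n_g=8^{G-g}$ and $t_g=16^{g-G}m$. Define

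$$\psi_g(v)=\min\{v,\sqrt{t_gv}\},\qquad R_g=\Big\{x:\ \sum_i\psi_g(x_i)\ge n_gt_g\Big\}.$$

Each $\psi_g$ is concave and increasing. So $R_g$ is a convex requirement, and each $\psi_g\circ f_i$ is monotone and submodular. Online greedy obtains half of the optimal submodular welfare, also with several slots (Fisher, Nemhauser, and Wolsey 1978; Sun et al. 2021, Lemma 1). Since $\psi_g(4v)\ge2\psi_g(v)$, greedy meets $R_g$ at price 4.

Now take $m$ single-slot queries that retrieve all items. Group $g$ has $n_g$ items, each with linear value $2^{g-G}$ per query. The remaining items, of which there is at least one, have value zero. One of them has relevance 1 for every query, and all other relevance scores are zero. Dividing all queries equally within group $g$ gives each member $t_g$, so every $R_g$ can be satisfied offline.

Let $s_d$ be the fraction of the queries that the algorithm gives to group $d$, and put $u_d=\beta s_d$. The relevance guarantee forces $\sum_d\mathbb Es_d\le p$.

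We bound the contribution of group $d$ to $\sum_i\psi_g(\beta x_i)$. For $d\le g$, it is at most $u_dn_dt_d=u_d2^{d-g}n_gt_g$. For $d>g$, concavity of the square root bounds it by $n_d\sqrt{t_gu_dt_d}=\sqrt{u_d}\,2^{g-d}n_gt_g$.

Suppose that $\beta<G/(200p)$. Then $n\beta\Delta\le Gn^2\ln(2n)\le n^3\le n_gt_g/2$. Also, $\psi_g(v+w)\le\psi_g(v)+w$. So $\beta(x+\Delta)\in R_g$ implies

$$\sum_d2^{-|g-d|}\big(u_d+\sqrt{u_d}\big)\ge\frac12.$$

For every $g$, the left side therefore has expectation at least $1/4$. Let $\bar u=\frac1G\sum_d\mathbb Eu_d$. Averaging over $g$ and using Jensen's inequality gives $3(\bar u+\sqrt{\bar u})\ge1/4$. This contradicts $\bar u\le\beta p/G<1/200$. □

### Consequences for Business Requirements

For concave objectives, the result can be stated with ordinary competitive ratios. Call an online algorithm $c$-competitive for $W$ if its expected $W$-value is at least $c$ times the offline optimum on every instance of Section 3.

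**Corollary 1.** *On the event of Theorem 2, the following holds for every monotone symmetric concave $W:\mathbb R_+^n\to\mathbb R_+$. If some online algorithm is $c$-competitive for $W$, then $W(x+\Delta)\ge\Omega(cp/L)\,W(y)$ for all feasible $y$.*

*Proof.* Run that algorithm on the instance of Lemma 4. Jensen's inequality gives $cW(y)\le\mathbb EW(X)\le W(6Ay+2)$. By (7), $6Ay+2\preceq\lambda(x+\Delta)$ for $\lambda=6CL/p+2$. Finally, $W(\lambda v)\le\lambda W(v)$ by concavity and $W(0)\ge0$. □

For familiar requirements, including nonconvex ones, the bounds are explicit.

**Corollary 2.** *On the event of Theorem 2, let $\hat x=(CL/p)(x+\Delta)$, and let $y$ be any feasible profile.*

1. *Suppose that $k\ge1$ entries of $y$ reach $\tau$. Then at least $k/2$ entries of $\hat x$ reach $\tau$. For every $\varepsilon\in(0,1]$, more than $(1-\varepsilon)k$ entries reach $\varepsilon\tau$.*
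2. *We have $W(\hat x)\ge W(y)/2$ for every monotone symmetric norm, and for every $W(v)=\sum_i\psi(v_i)$ with $\psi\ge0$ nondecreasing. For the Gini welfare, $W(\hat x)\ge W(y)/4$.*

*Proof.* We have $\hat x_{[h]}\ge(Ay)_h\ge y_{[2h-1]}$, which gives the count $k/2$. For $h=\lfloor(1-\varepsilon)k\rfloor+1$, we have $(Ay)_h\ge\tau\min\{1,(k-h+1)/h\}\ge\varepsilon\tau$.

The odd-ranked entries of $y$ dominate the even-ranked ones, so they carry at least half of the norm or sum. The Gini welfare equals $\int_0^\infty|\{i:v_i\ge t\}|^2\,dt$, so its bound follows from part 1. □

The slack in the number of completed guarantees is needed. Let $R$ require that at least $k$ items reach $\tau$, where $k\Delta\le\tau\le U$. Let $y$ have $k$ entries equal to $\tau$ and all others zero. Only the first $k$ terms of (2) can be positive, and the $k$-th equals 1 only if $\theta\le\tau/k$. Hence $(By)_k\le\tau/k$, so $\kappa_B(R)\ge k/2$ and $\beta^*(R)\ge k/(106L)$.

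Thus an exact head count has a nearly linear price. If an $\varepsilon$ fraction of the guarantees may be missed, a scaling factor $O(L/(\varepsilon p))$ suffices.

## 6 Additional Related Work

Random splitting between two submodular objectives was studied by Esfandiari, Korula, and Mirrokni (2016). Optimal constants for single concave objectives with diminishing returns appear in Devanur and Jain (2012) and Patton (2025). For such objectives, a dedicated routine gives much better ratios than ours.

Deo-Campo Vuong (2026) studies equitable online allocation of indivisible resources, in the line of work discussed in Section 1. The guarantees of Banerjee, Deo-Campo Vuong, and Kleinberg are exact within their model, so our results do not subsume them. Nested instances also serve as the worst cases in their analysis.

Simultaneous approximation of symmetric concave objectives, with logarithmic losses, was developed offline by Goel and Meyerson (2006). Theorem 4 is in that spirit. Awerbuch et al. (1996) study how to pick a winner online, which is closely related to the case $h=1$ of Theorem 2. Kesselheim et al. (2025) use random activation to minimize convex and symmetric-norm costs. Sun and Lin (2026) study increasing returns under stochastic arrivals.

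## 7 Conclusions

For bounded submodular valuations, and with a logarithmic additive tolerance, the online price of every anonymous monotone requirement is determined up to polylogarithmic factors by an explicit averaging operator. One algorithm comes within such a factor of all these prices without knowing the requirement.

The cost of universality is $\Theta(\log n)$ for convex requirements when $U=n^4$. For general requirements it lies between $\Omega(\log n)$ and $O(\log^4n)$, and closing this gap is open. The results are theoretical and the constants are large. Position bias, mutual influence between items and non-anonymous requirements remain outside the model.
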